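# Kernel Mean Matching under Dependent Sampling: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Mean Matching (KMM) corrects for covariate shift by choosing source weights that reproduce the empirical kernel embedding of a target sample. Zaytsev, Koldasbayeva and Serov recently bounded its error for geometrically $\beta$-mixing covariates. Their proof combines a Bernstein inequality for mixing sequences, blocking, Berbee's coupling, and Pinelis' inequality. We prove their theorem with none of these tools. The triangle inequality reduces the problem to label noise and two Hilbert-valued averages. We control the averages by expanding an even moment and counting the index tuples with no isolated entry. The only concentration result quoted is Hoeffding's inequality for independent real variables. The resulting bound is also stronger: it has explicit constants, one term fewer, no minimum sample size, and no $\log n$ factor.

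## 1 Introduction

A predictor is often evaluated on labelled data from one population and then deployed on another. Under *covariate shift*, the two populations differ only in the law of the covariates, so the target risk can be estimated by a weighted average of source losses. KMM selects the weights by matching source and target means in a reproducing kernel Hilbert space (RKHS) (Huang et al., 2006). For independent samples and a regression function in the RKHS, Yu and Szepesvári (2012) showed that this estimator converges at the parametric rate.

Data collected over time or space are seldom independent. Zaytsev, Koldasbayeva and Serov (2026, Theorem 1), henceforth ZKS, extended the guarantee to geometrically $\beta$-mixing covariates. They keep the three-term error decomposition of the independent case and prove a separate concentration lemma for each of its two dependent terms. The scalar lemma rests on the Bernstein inequality of Merlevède, Peligrad and Rio (2009) and distinguishes two deviation regimes. The Hilbert-valued lemma cuts the sample into alternating blocks, couples them to independent copies (Berbee, 1979), and applies the martingale inequality of Pinelis (1994).

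This paper shows that the elementary moment method suffices. For a sum of independent centered variables, a term in the expansion of an even moment vanishes if some index occurs only once. Under $\beta$-mixing, the term is small if some index lies far from all the others. A crude count of the remaining terms gives the theorem. Our contributions are the following:

1. We show that the scalar dependent term is redundant. This removes the Bernstein inequality and the accompanying sample-size condition.
2. We prove the one remaining concentration lemma directly from the definition of $\beta$-mixing.
3. We recover the exact non-asymptotic bound of ZKS, for all sample sizes and confidence levels, from a sharper bound with explicit constants.

## 2 Related Work

The closest work is ZKS, whose proof is the only earlier one of this theorem known to us. Two steps come from their argument and its predecessor (Yu and Szepesvári, 2012): applying Hoeffding's inequality conditionally on the covariates, and using the true density ratio as a feasible weight vector. Splitting the error into noise and imbalance is customary for balancing weights (e.g., Kallus, 2020). The triangle inequality we apply to the imbalance is the usual one for minimum-distance estimators.

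Bounding moments of mixing sums through the gaps between indices is a classical technique (Yokoyama, 1980; Doukhan and Portal, 1983; Doukhan and Louhichi, 1999; Rio, 2000, Chapter 2). Decoupling a function of $\beta$-mixing variables across a gap, and so detaching an isolated index, goes back to Yoshihara (1976). Our Lemma 1 is a short Hilbert-space version of this technique, with explicit dependence on the order of the moment. No result from these papers is assumed.

Other routes to Hilbert-valued concentration are available. A bound of the same order as Lemma 1 follows from Dedecker and Merlevède (2015, Theorem 2.1), so we do not claim the inequality itself as new. Their more general theorem is proved by Taylor expansion of the norm, induction on the sample size, and a differential inequality. Chérief-Abdellatif and Alquier (2022) bound the expected error of an empirical embedding under $\beta$-mixing, but their exponential bound requires an additional almost-sure dependence condition. Borisov and Volodko (2009) obtain exponential tails for canonical von Mises statistics under the stronger $\varphi$-mixing condition.

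Table 1 compares the two proofs of the KMM bound.

**Table 1: Ingredients of the two proofs.**

| Component | ZKS | This paper |
|---|---|---|
| Label noise | Hoeffding's inequality | Hoeffding's inequality |
| Scalar dependent average | Merlevède–Peligrad–Rio inequality, two regimes | Not needed |
| Empirical embeddings | Blocking, Berbee's coupling, Pinelis' inequality | Expanding a power and counting |

## 3 Theory

### 3.1 Problem Setup

We work in the setting of ZKS. The data are source pairs $(X_i^{\mathrm{tr}},Y_i^{\mathrm{tr}})$, $1\le i\le n_{\mathrm{tr}}$, and target covariates $X_j^{\mathrm{te}}$, $1\le j\le n_{\mathrm{te}}$. Covariates lie in a compact set $\mathcal X\subset\mathbb R^d$ and have marginal laws $P_{\mathrm{tr}}$ and $P_{\mathrm{te}}$. Responses lie in $[0,1]$.

**Assumption 1 (Covariate Shift).** Both domains share the same law of $Y$ given $X$.

Write $m(x)=\mathbb E[Y\mid X=x]$. The quantity to be estimated is $\mu_{\mathrm{te}}=\int m\,dP_{\mathrm{te}}$.

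**Assumption 2 (Conditionally Independent Residuals).** Given all source and target covariates, the variables $\epsilon_i=Y_i^{\mathrm{tr}}-m(X_i^{\mathrm{tr}})$ are independent and centered.

**Assumption 3 (Bounded Density Ratio).** $P_{\mathrm{te}}$ has a density $\omega^*:\mathcal X\to[0,B]$ with respect to $P_{\mathrm{tr}}$.

The mixing coefficients of a strictly stationary sequence $(X_i)$ are
$$
\beta(q)=\mathbb E\sup_{A\in\sigma(X_i:\,i\ge q)}\big|\mathbb P(A\mid X_i,\ i\le 0)-\mathbb P(A)\big|,\qquad q\ge1 .
$$

**Assumption 4 (Geometric Mixing).** Each of the two covariate sequences is strictly stationary, with $\beta(q)\le c_1e^{-c_2q}$ for all $q\ge1$. Here $c_2>0$ and, without loss of generality, $c_1\ge1$.

**Kernel Mean Matching (KMM).** Let $\mathcal H$ be an RKHS whose canonical feature map satisfies $\|\Phi(x)\|\le C$ on $\mathcal X$. All norms and inner products below are those of $\mathcal H$. Put
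$$
\hat\mu_\Phi^{\mathrm{tr}}(w)=\frac1{n_{\mathrm{tr}}}\sum_i w_i\Phi(X_i^{\mathrm{tr}}),\qquad
\hat\mu_\Phi^{\mathrm{te}}=\frac1{n_{\mathrm{te}}}\sum_j\Phi(X_j^{\mathrm{te}}).
$$
The KMM weights and estimator are
$$
\hat w\in\operatorname*{arg\,min}_{w\in[0,B]^{n_{\mathrm{tr}}}}\big\|\hat\mu_\Phi^{\mathrm{tr}}(w)-\hat\mu_\Phi^{\mathrm{te}}\big\|,\qquad
\hat\mu_{\mathrm{KMM}}=\frac1{n_{\mathrm{tr}}}\sum_i\hat w_iY_i^{\mathrm{tr}}. \tag{1}
$$
As in the proof of ZKS, $\mathcal H$ is separable, $\Phi$ is measurable, and $\hat w$ is a measurable function of the covariates.

### 3.2 Main Dependent KMM Bound

The proof consists of one concentration lemma (Appendix A) and a short reduction to it (Appendix B).

**Theorem 1 (Dependent KMM Bound).** *Let Assumptions 1–4 hold and let $m\in\mathcal H$. For $\delta\in(0,1)$, set*
$$
r=\Big\lceil\log\frac{12}\delta\Big\rceil,\qquad \tau=1+\frac{2(r+\log c_1)}{c_2}.
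$$
*For all $n_{\mathrm{tr}},n_{\mathrm{te}}\ge1$, with probability at least $1-\delta$,*
$$
|\hat\mu_{\mathrm{KMM}}-\mu_{\mathrm{te}}|\le B\sqrt{\frac{\log(6/\delta)}{2n_{\mathrm{tr}}}}+7C\|m\|\sqrt{r\tau}\left(\frac B{\sqrt{n_{\mathrm{tr}}}}+\frac2{\sqrt{n_{\mathrm{te}}}}\right). \tag{2}
$$
*On the same event, for every positive value of $n_{\mathrm{eff}}^{\mathrm{tr}}$,*
$$
\begin{aligned}
|\hat\mu_{\mathrm{KMM}}-\mu_{\mathrm{te}}|\le{}&
\underbrace{B\sqrt{\frac{\log(6/\delta)}{2n_{\mathrm{tr}}}}}_{\mathcal E_{\mathrm{noise}}}
+\underbrace{B\sqrt{\frac{\log(6/\delta)}{2n_{\mathrm{eff}}^{\mathrm{tr}}}}}_{\mathcal E_{\mathrm{shift}}}\\
&+\underbrace{2CK_H\sqrt{\log\frac{48}\delta}\;\|m\|\left(\frac B{\sqrt{n^{\mathrm{tr}}_{\mathrm{eff,RKHS}}}}+\frac1{\sqrt{n^{\mathrm{te}}_{\mathrm{eff,RKHS}}}}\right)}_{\mathcal E_{\mathrm{MMD}}},
\end{aligned} \tag{3}
$$
*where, for $n=n_{\mathrm{tr}}$ and $n=n_{\mathrm{te}}$ respectively,*
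$$
n_{\mathrm{eff,RKHS}}=\frac{n}{\log n+\log(6/\delta)},\qquad\text{and}\qquad K_H=7\sqrt{1+\frac{4+2\log c_1}{c_2}}.
$$

Inequality (3) is Theorem 1 of ZKS in the exact form given at the end of their Appendix D, where $K_H$ is an unspecified constant depending only on $c_1$ and $c_2$. They define $n_{\mathrm{eff}}^{\mathrm{tr}}$ through a long-run variance when a moderate-deviation condition holds, and use a deviation-dependent value otherwise. Both values are positive, so (3) covers both cases.

**Interpretation.** Two observations explain why the heavier tools can be dropped.

1. **The shift term is already controlled.** ZKS use $\mathcal E_{\mathrm{shift}}$ to bound the deviation of the source average of $\omega^*m$. This deviation is the inner product of $m$ with the deviation of the source average of $\omega^*\Phi$, whose norm has to be bounded anyway.
2. **An exponential tail is enough.** The term $\mathcal E_{\mathrm{MMD}}$ is at least of order $\log(1/\delta)/\sqrt n$. It therefore suffices to bound the $2r$-th moment of a sum of $n$ terms by $(Knr^2)^r$, with $K$ independent of $n$ and $r$. Losing a factor exponential in $r$ only changes $K$, so the counting can be crude.

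**Application to Risk Estimation.** Take $Y$ to be the $[0,1]$-valued loss of a fixed predictor. Then $\mu_{\mathrm{te}}$ is its target risk, and (2) bounds the error of the KMM risk estimate whenever the conditional expected loss belongs to $\mathcal H$.

## 4 Conclusion and Limitations

The dependent KMM bound follows from Hoeffding's inequality, the triangle inequality, and one count of index tuples. In the matching term, dependence replaces each sample size $n$ by $n/\tau$, where $\tau$ does not grow with $n$. At any fixed confidence level, KMM thus keeps the rate $n_{\mathrm{tr}}^{-1/2}+n_{\mathrm{te}}^{-1/2}$ of the independent case.

**Limitations.** As $\delta\to0$, the matching term in (2) grows like $\log(1/\delta)$, as does $\mathcal E_{\mathrm{MMD}}$. We do not claim that this order or our constants are optimal. We retain the assumptions that $m\in\mathcal H$ and that the residuals are conditionally independent. The Gaussian-process calibration proposed by ZKS is separate from their theorem and is not treated here.

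## Appendix A: Hilbert-Valued Concentration via Counting (Proof of Lemma 1)

**Lemma 1 (Hilbert Concentration via Counting).** *Let $(X_i)$ be a sequence as in Assumption 4, and let $f:\mathcal X\to\mathcal H$ be measurable with $\|f(x)\|\le M$ for all $x$, where $M>0$. For integers $n,r\ge1$ and $\tau=1+2(r+\log c_1)/c_2$,*
$$
\mathbb P\left(\Big\|\frac1n\sum_{i=1}^nf(X_i)-\mathbb Ef(X_1)\Big\|>7M\sqrt{\frac{r\tau}n}\right)\le4e^{-r}.
$$

**Use of the Mixing Condition.** Let $V$ and $V'$ be finite collections of the $X_i$ with indices at most $l$ and at least $l+q$, respectively. By the definition of $\beta(q)$, the conditional law of $V'$ given the past up to time $l$ is at expected total variation distance at most $\beta(q)$ from its unconditional law $P_{V'}$. Integrate $F(V,\cdot)$ against these two laws and take expectations. For every measurable $F$ with $|F|\le1$, this gives
$$
\Big|\mathbb EF(V,V')-\iint F\,dP_V\,dP_{V'}\Big|\le2\beta(q). \tag{4}
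$$

**Proof of Lemma 1.** The vectors $Z_i=(f(X_i)-\mathbb Ef(X_1))/(2M)$ are centered and have norm at most $1$. Expand
$$
\Big\|\sum_{i=1}^nZ_i\Big\|^{2r}=\sum_{\mathbf i\in\{1,\dots,n\}^{2r}}T_{\mathbf i},\qquad
T_{\mathbf i}=\langle Z_{i_1},Z_{i_2}\rangle\cdots\langle Z_{i_{2r-1}},Z_{i_{2r}}\rangle .
$$
Let $\Delta(\mathbf i)=\max_a\min_{b\ne a}|i_a-i_b|$ be the distance from the most isolated entry of $\mathbf i$ to the other entries.

*Step 1: An isolated entry makes the term small.* We claim that
$$
|\mathbb ET_{\mathbf i}|\le4\min\{1,\;c_1e^{-c_2\Delta(\mathbf i)}\}. \tag{5}
$$
Since $|T_{\mathbf i}|\le1\le c_1$, it suffices to prove $|\mathbb ET_{\mathbf i}|\le4\beta(q)$ when $q=\Delta(\mathbf i)\ge1$.

Let $j$ be a most isolated entry. Then $T_{\mathbf i}=F(U,X_j,W)$ with $|F|\le1$, where $U=(X_i)_{1\le i\le j-q}$ and $W=(X_i)_{j+q\le i\le n}$. An empty collection is read as a constant. Put $G(x,w)=\mathbb EF(U,x,w)$. The centered vector $Z_j$ occurs exactly once in $T_{\mathbf i}$, and it occurs linearly, so $\mathbb EG(X_j,w)=0$ for every fixed $w$. Applying (4) to the gap on each side of $j$ gives
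$$
|\mathbb ET_{\mathbf i}-\mathbb EG(X_j,W)|\le2\beta(q),\qquad |\mathbb EG(X_j,W)|\le2\beta(q).
$$
This proves (5).

*Step 2: Few tuples have no isolated entry.* For real $t\ge0$, we claim that
$$
N(t):=\#\{\mathbf i:\Delta(\mathbf i)\le t\}\le\big(4nr(2t+1)\big)^r. \tag{6}
$$
Sort the entries of such a tuple, breaking ties by position. Each entry of even rank is within $t$ of one of its neighbours in the sorted list, and these neighbours have odd rank. There are at most $4^r$ choices for the set of positions holding the $r$ entries of odd rank, and at most $n^r$ choices for their values. Each of the other $r$ entries then has at most $r(2t+1)$ possible values. This proves (6).

*Step 3: Summation.* Let $\xi$ be a standard exponential variable and put $\eta=(\xi+\log c_1)/c_2\ge0$. The minimum in (5) equals $\mathbb P(\eta\ge\Delta(\mathbf i))$. Summing over $\mathbf i$ and using (6),
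$$
\mathbb E\Big\|\sum_{i=1}^nZ_i\Big\|^{2r}\le4\,\mathbb EN(\eta)\le4(4nr)^r\,\mathbb E(2\eta+1)^r\le4(4nr\tau)^r .
$$
The last step is Minkowski's inequality together with $(\mathbb E\xi^r)^{1/r}=(r!)^{1/r}\le r$. By Markov's inequality, $\|\sum_iZ_i\|\le2\sqrt{enr\tau}$ with probability at least $1-4e^{-r}$. Multiplying by $2M/n$ and using $4\sqrt e<7$ gives the lemma. $\qquad\blacksquare$

## Appendix B: Proof of the Main KMM Bound (Theorem 1)

Let $\mu_\Phi=\int\Phi\,dP_{\mathrm{te}}=\int\omega^*\Phi\,dP_{\mathrm{tr}}$ and $L=\log(6/\delta)$. Since $m(x)=\langle m,\Phi(x)\rangle$, we have $\mu_{\mathrm{te}}=\langle m,\mu_\Phi\rangle$, and hence
$$
\hat\mu_{\mathrm{KMM}}-\mu_{\mathrm{te}}
=\underbrace{\frac1{n_{\mathrm{tr}}}\sum_i\hat w_i\epsilon_i}_{\text{Term 1}}
+\underbrace{\big\langle m,\;\hat\mu_\Phi^{\mathrm{tr}}(\hat w)-\mu_\Phi\big\rangle}_{\text{Term 2}} .
$$

**Term 1 (Label Noise).** Hoeffding's inequality (1963, Theorem 2) states that the average of $n$ independent centered real variables, each confined to an interval of length $B$, exceeds $t>0$ in absolute value with probability at most $2e^{-2nt^2/B^2}$. Given the covariates, the variables $\hat w_i\epsilon_i$ meet these conditions, by Assumption 2 and because $Y_i^{\mathrm{tr}}\in[0,1]$ and $\hat w_i\in[0,B]$. Thus $|\text{Term 1}|\le B\sqrt{L/(2n_{\mathrm{tr}})}$ except with probability $\delta/3$.

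**Term 2 (Feature Matching).** Let $w_i^*=\omega^*(X_i^{\mathrm{tr}})$, and set
$$
D_{\mathrm{tr}}=\|\hat\mu_\Phi^{\mathrm{tr}}(w^*)-\mu_\Phi\|,\qquad D_{\mathrm{te}}=\|\hat\mu_\Phi^{\mathrm{te}}-\mu_\Phi\| .
$$
The vector $w^*$ is feasible in (1), so
$$
\|\hat\mu_\Phi^{\mathrm{tr}}(\hat w)-\mu_\Phi\|
\le\|\hat\mu_\Phi^{\mathrm{tr}}(\hat w)-\hat\mu_\Phi^{\mathrm{te}}\|+D_{\mathrm{te}}
\le\|\hat\mu_\Phi^{\mathrm{tr}}(w^*)-\hat\mu_\Phi^{\mathrm{te}}\|+D_{\mathrm{te}}
\le D_{\mathrm{tr}}+2D_{\mathrm{te}} .
$$
Therefore $|\text{Term 2}|\le\|m\|(D_{\mathrm{tr}}+2D_{\mathrm{te}})$. Apply Lemma 1 to the source sequence with $f=\omega^*\Phi$, and to the target sequence with $f=\Phi$. Each of the bounds
$$
D_{\mathrm{tr}}\le7BC\sqrt{r\tau/n_{\mathrm{tr}}},\qquad D_{\mathrm{te}}\le7C\sqrt{r\tau/n_{\mathrm{te}}}
$$
fails with probability at most $4e^{-r}\le\delta/3$.

**Final Synthesis.** A union bound over the three exceptional events proves (2).

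To deduce (3), note that $L>1$ and $12e<36$. Hence $r\le\log(12e/\delta)\le\min\{\log(48/\delta),\,2L\}$, which gives
$$
\tau\le\Big(1+\frac{4+2\log c_1}{c_2}\Big)L=\Big(\frac{K_H}{7}\Big)^2L .
$$
For every $n\ge1$, it follows that
$$
7\sqrt{\frac{r\tau}n}\le K_H\sqrt{\log\frac{48}\delta}\,\sqrt{\frac{\log n+L}{n}} .
$$
So the second term of (2) is at most $\mathcal E_{\mathrm{MMD}}$. The first term equals $\mathcal E_{\mathrm{noise}}$, and $\mathcal E_{\mathrm{shift}}\ge0$. This proves (3). $\qquad\blacksquare$
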